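\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\fedexp}{\textsc{FedExp3}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Regret Analysis for Doubly Adversarial Federated Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Yi and Vojnovi\'c for \fedexp, a gossip algorithm for adversarial bandits in which losses differ between agents. The proof rests on one observation. On every sample path, the probability with which an agent exploits an arm is at most the probability given to that arm by a centralized learner that sees one round ahead. The regret bound therefore needs neither a variance term nor a consensus term, and follows from Jensen's inequality and a telescoping sum. No convex duality, second moments or earlier regret bounds are used. With the original parameters we obtain the original bound with half its constant. With other parameters, the same proof lowers the dependence on the number of arms from $K^{2/3}$ to $K^{1/3}$.
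\end{abstract}

\section{Introduction}

In a federated bandit problem, $N$ agents on a network repeatedly choose among $K$ arms. Each sees only its own loss, yet is judged by the loss averaged over the network. A recommendation client, for instance, may need to find items that suit a whole region while observing only its own users. \citet{yi2023} introduced the \emph{doubly adversarial} version of this problem, in which losses vary arbitrarily with both the round and the agent. Their main theorem says that \fedexp, which combines Exp3 \citep{auer2002} with one gossip step per round, gives every agent regret $\tilde O(\rho^{-1/3}K^{2/3}T^{2/3})$ over $T$ rounds. Here $\rho$ is the spectral gap of the gossip matrix.

Their proof compares each agent with a centralized learner. It bounds that learner's regret through the second moments of the loss estimators, adds the distance between the agent and the learner, and then adds the cost of exploration. Along the way it discards the factor $1-\gamma_t$ by which exploration scales down the agent's exponential weights.

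We keep this factor, and we let the centralized learner see the current round before acting. Such a learner has regret at most $(\log K)/\eta$ at learning rate $\eta$, however large the estimators are. An agent's weights exceed the learner's by a factor of at most $e^{\gamma_t}$, and $(1-\gamma_t)e^{\gamma_t}\le1$. So the only cost left to add is that of exploration.

\subsection{Related work}

The proof draws on three lines of research.

\paragraph{Federated adversarial bandits}
The model, the algorithm and the theorem are due to \citet{yi2023}, whose proof is the only one we know for this algorithm. Better rates have since been obtained with other algorithms. \citet{hu2026} report $O(\sqrt T)$ adversarial regret for \textsc{FedFTRL}. \citet{qiu2026} identify the minimax rate $\tilde\Theta\bigl(\sqrt{(\rho^{-1/2}+K/N)T}\bigr)$ through a reduction to delayed feedback. They also compare the agents with a centralized learner coordinate by coordinate, but in the opposite direction and in order to bound a variance term.

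\paragraph{Look-ahead and multiplicative stability}
Comparing an algorithm with a copy that sees one round ahead is the be-the-leader method, used in both additive and multiplicative form by \citet{kalai2005}. The closest antecedent of our argument is Lemma~3.1 of \citet{abernethy2019}, which turns a bound on the ratio of the two action distributions into a regret bound for a single learner. The ratio estimate for exponential weights is the one behind the exponential mechanism \citep{mcsherry2007}, and \citet{cesa2016} use multiplicative estimates to handle delays in cooperative bandits. What we add is that one such comparison covers both the look-ahead and the network error of \fedexp, and that the factor $1-\gamma_t$ cancels its cost.

\paragraph{Distributed optimization}
To bound the network error we unroll the gossip recursion and split the resulting sum at the mixing time. This argument comes from \citet{duchi2012}, and we give it in full.

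\subsection{Organization of the paper and our contributions}

Section~\ref{sec:setting} recalls the model. Section~\ref{sec:main} states the algorithm and the theorem, and compares the proof with earlier ones. Appendix~\ref{sec:appendix} contains the complete proof. We make two contributions.
\begin{enumerate}[label=(\roman*)]
\item We prove the upper bound of \citet[Theorem~4.1]{yi2023} from first principles, for the same algorithm and parameters. Their lower bounds are separate results and are not treated here.
\item The proof applies unchanged to a smaller exploration rate, for which \fedexp\ has regret $\tilde O(\rho^{-1/3}K^{1/3}T^{2/3})$.
\end{enumerate}

\section{Problem setting}\label{sec:setting}

The agents are the $N$ vertices of a graph $\mathcal G=(\mathcal V,\mathcal E)$, and $\mathcal A$ is a set of $K\ge2$ arms. Loss vectors $\ell_t^v\in[0,1]^K$, for $1\le t\le T$ and $v\in\mathcal V$, are fixed before play begins. In round $t$, agent $v$ draws an arm $a_t^v$, sees $\ell_t^v(a_t^v)$, and communicates with its neighbors. Its regret is
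\[
R_T^v=\E\sum_{t=1}^T\bar\ell_t(a_t^v)-\min_{i\in\mathcal A}\sum_{t=1}^T\bar\ell_t(i),
\qquad\text{where}\qquad
\bar\ell_t=\frac1N\sum_{u\in\mathcal V}\ell_t^u .
\]

A \emph{gossip matrix} is a doubly stochastic matrix $W\in[0,1]^{N\times N}$ with $W_{u,v}=0$ whenever $u\neq v$ and $(u,v)\notin\mathcal E$. It need not be symmetric, and its diagonal may or may not vanish. We write $\sigma=\sigma_2(W)$ for its second largest singular value, with $\sigma=0$ if $N=1$, and assume $\rho=1-\sigma>0$. The all-ones vector $\mathbf 1$ is a leading eigenvector of the stochastic matrix $W^\top W$, so
\begin{equation}\label{eq:contract}
r\perp\mathbf 1\quad\Longrightarrow\quad Wr\perp\mathbf 1\ \text{ and }\ \|Wr\|_2\le\sigma\|r\|_2 .
\end{equation}
All logarithms are natural.

\section{\fedexp: a regret bound by domination}\label{sec:main}

The algorithm takes a gossip matrix $W$, a learning rate $\eta>0$ and exploration probabilities $1\ge\gamma_1\ge\dots\ge\gamma_T>0$. Each agent $v$ starts from $z_1^v=0\in\mathbb R^K$ and does the following in round $t$.
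\begin{enumerate}
\item It draws $a_t^v$ from the distribution $p_t^v$ given by
\[
p_t^v(i)=(1-\gamma_t)\,x_t^v(i)+\frac{\gamma_t}{K},
\qquad
x_t^v(i)=\frac{e^{-\eta z_t^v(i)}}{\sum_j e^{-\eta z_t^v(j)}} .
\]
\item It forms the loss estimator $g_t^v(i)=\ell_t^v(i)\,\mathbb I\{a_t^v=i\}/p_t^v(i)$.
\item It sets $z_{t+1}^v=\sum_{u}W_{u,v}\,z_t^u+g_t^v$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let
\[
C_W=\frac{\min\{2\log T+\log N,\ \sqrt N\}}{1-\sigma_2(W)}+3
\qquad\text{and}\qquad
\Gamma\ge C_WK\log K .
\]
If \fedexp\ is run with $\gamma_t=\min\{1,(\Gamma/t)^{1/3}\}$ and $\eta=\Gamma^{-1/3}T^{-2/3}\log K$, then for all losses and every agent $v$,
\[
R_T^v\le\tfrac52\,\Gamma^{1/3}T^{2/3}.
\]
\end{theorem}

The choice $\Gamma=(C_W+\frac12)K^2\log K$ gives the parameters of \citet[Theorem~4.1]{yi2023}\footnote{They leave the cap $\gamma_t\le1$ implicit. It is needed for $\gamma_t$ to be a probability, and for the inequality $p_t^v(i)\ge\gamma_t/K$ in their proof. Their learning rate $\eta_t$ does not depend on $t$ and equals our $\eta$.} and their conclusion,
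\[
R_T^v\le\tfrac52\sqrt[3]{(C_W+\tfrac12)K^2\log K}\;T^{2/3}
=\tilde O\!\left(\frac{K^{2/3}T^{2/3}}{\sqrt[3]{1-\sigma_2(W)}}\right).
\]
The explicit bound at the end of their proof is $5\sqrt[3]{C_WK^2\log K}\,T^{2/3}$. Since $C_W\ge3$, ours is at most $0.53$ times this. The choice $\Gamma=C_WK\log K$ saves a further factor of $K^{1/3}$.

\paragraph{Proof sketch}
Define the average estimator, its running sum and the look-ahead distribution by
\begin{equation}\label{eq:defs}
f_t=\frac1N\sum_{u\in\mathcal V}g_t^u,\qquad
Z_t=\sum_{s=1}^{t}f_s,\qquad
y_t(i)=\frac{e^{-\eta Z_t(i)}}{\sum_je^{-\eta Z_t(j)}} .
\end{equation}
Unlike $z_t^v$, the sum $Z_t$ includes round $t$. Gossip keeps the two vectors close enough that
\[
(1-\gamma_t)\,x_t^v(i)\le y_t(i)\qquad\text{for every arm } i.
\]
The estimators are nonnegative, so the agent's estimated loss from exploitation is at most the estimated loss of $y_t$. By Jensen's inequality, the sequence $(y_t)$ has regret at most $(\log K)/\eta$ on the losses $(f_t)$. Taking expectations gives
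\[
R_T^v\le\frac{\log K}{\eta}+\sum_{t=1}^T\gamma_t .
\]
Appendix~\ref{sec:appendix} supplies the details.

\paragraph{Comparison with earlier proofs}
The proof of \citet{yi2023} has four auxiliary lemmas and relies on
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the regret bound for follow-the-regularized-leader (FTRL), which it cites;
\item strong convexity of negative entropy, together with a cited duality theorem, to show that exponential weights are Lipschitz in the cumulative loss;
\item first and second moment bounds on the norms of the estimators;
\item a bound on the network error, which it cites.
\end{enumerate}
Here (a) is replaced by one application of Jensen's inequality and (b) by the one-line ratio computation \eqref{eq:dom}. Item (c) disappears, because the only expectation we need is $\E[f_t\mid\text{past}]=\bar\ell_t$. Item (d) remains and is proved as Lemma~\ref{lm:gossip}. The analysis of \citet{qiu2026} reaches a better rate for a different algorithm. It also uses an FTRL bound, the stability of FTRL and second moments, and it adds blocking, two interleaved learners and a convergence theorem for accelerated gossip.

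\paragraph{Gap between upper and lower bounds}
Theorem~\ref{thm:main} does not attain the minimax rate. The exponent $2/3$ has a single source in our proof. The estimators can be as large as $K/\gamma_T$, so we require $\eta C_WK\le\gamma_T^2$ to obtain domination. Under this constraint, $(\log K)/\eta+T\gamma_T$ is at least of order $(C_WK\log K)^{1/3}T^{2/3}$.

\section{Conclusion and future research}

The guarantee for \fedexp\ follows from a coordinatewise comparison between each agent and one look-ahead learner. The network enters only through the sum of the $\ell_1$ mixing errors of $W$. We leave open whether an equally short comparison, perhaps for other weights than exponential ones, can give $\sqrt T$ regret with one ordinary gossip step per round.

\appendix
\section{Appendix}\label{sec:appendix}

\paragraph{Notation}
The vectors $f_t$, $Z_t$ and $y_t$ are defined in \eqref{eq:defs}, with $Z_0=0$. We write $e_v$ for the coordinate vector of agent $v$ in $\mathbb R^N$, and $\mathcal F_t$ for the $\sigma$-field generated by all agents' actions in rounds $1,\dots,t$.

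\subsection{Auxiliary lemmas}

Both lemmas hold on every sample path. The first bounds the network error.

\begin{lemma}\label{lm:gossip}
Let $T\ge2$, $t\le T$, $v\in\mathcal V$ and $\delta=Z_t-z_t^v$. Then $\delta(i)-\delta(j)\le C_WK/\gamma_T$ for all arms $i,j$.
\end{lemma}

\begin{proof}
Unrolling the update gives $z_t^v=\sum_{k=0}^{t-2}\sum_u(W^k)_{u,v}\,g_{t-1-k}^u$. With $r_k=W^ke_v-\mathbf 1/N$, this yields
\[
\delta=f_t-\sum_{k=0}^{t-2}\sum_{u\in\mathcal V}r_k(u)\,g_{t-1-k}^u .
\]
The vectors $f_t$ and $g_s^u$ all lie in $[0,K/\gamma_T]^K$, so it suffices to show that $1+\sum_{k\ge0}\|r_k\|_1\le C_W$.

As a difference of probability vectors, $r_k$ satisfies $\|r_k\|_1\le2$. Also $r_k=W^kr_0$ with $r_0\perp\mathbf 1$ and $\|r_0\|_2\le1$, so \eqref{eq:contract} gives $\|r_k\|_1\le\sqrt N\|r_k\|_2\le\sqrt N\sigma^k$. Hence, for every integer $m\ge0$,
\[
1+\sum_{k\ge0}\|r_k\|_1\le1+2m+\frac{\sqrt N\,e^{-(1-\sigma)m}}{1-\sigma}.
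\]
For $m=0$ the right side is $1+\frac{\sqrt N}{1-\sigma}$, and for $m=\bigl\lceil\frac{\log N}{2(1-\sigma)}\bigr\rceil$ it is at most $3+\frac{1+\log N}{1-\sigma}$. The smaller of these is at most $C_W$, because $1\le2\log T$.
\end{proof}

The second is the standard be-the-leader inequality for exponential weights.

\begin{lemma}\label{lm:lookahead}
For every arm $i$, we have $\sum_{t=1}^T\langle y_t,f_t\rangle\le Z_T(i)+(\log K)/\eta$.
\end{lemma}

\begin{proof}
Let $S_t=\sum_je^{-\eta Z_t(j)}$. By Jensen's inequality,
\[
\eta\langle y_t,f_t\rangle\le\log\sum_jy_t(j)\,e^{\eta f_t(j)}=\log S_{t-1}-\log S_t .
\]
Sum over $t$, and use $S_0=K$ and $S_T\ge e^{-\eta Z_T(i)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $T\le\Gamma$, then $R_T^v\le T\le\Gamma^{1/3}T^{2/3}$. So assume $T>\Gamma$. Then $T\ge2$, $\gamma_T^3=\Gamma/T$ and $\eta=(\log K)/(T\gamma_T)$.

Fix $t$ and $v$, and let $\delta=Z_t-z_t^v$. By Lemma~\ref{lm:gossip}, for all arms $i,j$,
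\[
\eta\bigl(\delta(i)-\delta(j)\bigr)\le\frac{C_WK\log K}{T\gamma_T^2}\le\gamma_T\le\gamma_t .
\]
Since $y_t(i)$ is proportional to $x_t^v(i)e^{-\eta\delta(i)}$, it follows that
\begin{equation}\label{eq:dom}
y_t(i)=\frac{x_t^v(i)}{\sum_jx_t^v(j)\,e^{\eta(\delta(i)-\delta(j))}}
\ge e^{-\gamma_t}x_t^v(i)\ge(1-\gamma_t)\,x_t^v(i).
\end{equation}

Given $\mathcal F_{t-1}$, the vector $x_t^v$ is fixed and each agent $u$ draws arm $i$ with probability $p_t^u(i)$, so $\E[f_t\mid\mathcal F_{t-1}]=\bar\ell_t$. We use this first, and then \eqref{eq:dom} together with $f_t\ge0$:
\[
\E\,\bar\ell_t(a_t^v)
\le\gamma_t+(1-\gamma_t)\,\E\langle x_t^v,\bar\ell_t\rangle
=\gamma_t+(1-\gamma_t)\,\E\langle x_t^v,f_t\rangle
\le\gamma_t+\E\langle y_t,f_t\rangle .
\]
Sum over $t$ and apply Lemma~\ref{lm:lookahead} to an arm $i^\ast$ that minimizes $\sum_t\bar\ell_t(i)$. This arm is not random, so $\E Z_T(i^\ast)=\sum_t\bar\ell_t(i^\ast)$. Therefore
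\[
R_T^v\le\frac{\log K}{\eta}+\sum_{t=1}^T\gamma_t
\le\Gamma^{1/3}T^{2/3}+\Gamma^{1/3}\int_0^Ts^{-1/3}\,ds
=\tfrac52\,\Gamma^{1/3}T^{2/3},
\]
which proves the theorem. \qed

\end{document}
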